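\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem*{remark}{Remark}

\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Lv}{\mathbf{L}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\vv}{\mathbf{v}}
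\newcommand{\w}{\mathbf{w}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{The Rank-1 Uzawa Method Matches PhaseLift\\ for Exact Interferometric Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interferometric inversion asks for a signal given the cross-correlations of its linear measurements, and contains phase retrieval as a special case. The lifted convex program PhaseLift has broad recovery guarantees, but it squares the number of unknowns. Generalized Wirtinger Flow (GWF) \cite{YY} avoids lifting. Its spectral initialization is the first step of Uzawa's method under a rank-1 constraint, a non-convex iteration that GWF abandons after this step. In this paper, we ask what happens if the iteration is continued. We prove that whenever PhaseLift recovers the signal stably, the rank-1 Uzawa iterates converge to it geometrically, from every starting point and with a constant step size. Conversely, if the iterates converge to the signal, then the signal solves PhaseLift. For almost every choice of sampling vectors, the two methods therefore succeed or fail together, at every signal length $N$ and every number of measurements $M$. The iteration stores $\mathcal{O}(M+N)$ numbers and computes one eigenvector per step. It needs no restricted isometry property, warm start, averaging or overparameterization. We extend the convergence theory to higher rank, and obtain an explicit rate and a noise bound at the cost of one more eigenvector.
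\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{interferometric inversion}, a signal $\brho_t\in\C^N$ is observed by two sensing processes $i$ and $j$, and only the products of their outputs are retained. With sampling vectors $\Lv_i^m,\Lv_j^m\in\C^N$, the data are
\begin{equation}\label{eq:model}
d^m=(\Lv_i^m)^H\brho_t\brho_t^H\Lv_j^m,\qquad m=1,\dots,M,
\end{equation}
and the task is to find $\brho_t$ up to a global phase. Such data occur in passive radar and other wave-based imaging problems \cite{Mason,DJ}. The choice $\Lv_i^m=\Lv_j^m$ gives phase retrieval.

Two families of methods have exact recovery guarantees. PhaseLift \cite{CSV,CL} minimizes the trace over the positive semi-definite (PSD) matrices that fit the data. It needs no initial estimate, but its unknown is an $N\times N$ matrix. Wirtinger Flow \cite{WF}, and its extension GWF to the model \eqref{eq:model} by Yonel and Yazici \cite{YY}, run gradient descent in $\C^N$. Their guarantees require an accurate spectral initialization, and rest on concentration or restricted isometry assumptions \cite{WF,YY,YY2}.

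Yonel and Yazici point out a link between the two families \cite[Sections 3.3--3.5]{YY}. The lifted problem can be solved by Uzawa's method \cite{SVT,Mason}. If its convex projection is replaced by the projection onto rank-1, PSD matrices, then its first step is exactly the spectral initialization. They note that the convergence guarantees of Uzawa's method are lost under this non-convex constraint. They switch to gradient descent after the first step, and use the full rank-1 iteration only as a numerical baseline. This leaves a natural question: \emph{which signals are recovered if one never switches?}

In this paper, we show that they are the signals recovered by PhaseLift. Our results are as follows. \emph{i}) If PhaseLift is stable at $\brho_t$, with any finite stability constant, then the rank-1 Uzawa method with a small constant step converges geometrically from every starting point. \emph{ii}) For almost every choice of sampling vectors, the method succeeds if and only if PhaseLift does. A restart rule finds a suitable step from the data. \emph{iii}) With a trace penalty, convergence extends to unknowns of any rank. One additional eigenvector then gives an explicit geometric rate and an error proportional to the noise level.

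Hence the rank-1 constraint, which removes the storage cost of lifting, generically loses none of its recovery power. Every stable recovery theorem for PhaseLift becomes a global convergence theorem for an iteration whose estimates all have rank at most one. For example, $\mathcal{O}(N)$ Gaussian cross-correlations suffice for all signals simultaneously.

Two arguments are central. First, although the rank-1 projection is discontinuous, it is monotone relative to a dual certificate of PhaseLift, and this makes the errors square summable. Second, square summable errors must decay geometrically. The second claim is delicate, because the iteration has a continuum of fixed points, some unstable and some neutrally stable. We exclude slow convergence to the neutral ones by an almost conserved energy.

Section \ref{sec:prior} formulates the problem and reviews prior art. Section \ref{sec:alg} describes the algorithm. Section \ref{sec:theory} states the theorems, and Section \ref{sec:proofs} proves them. Section \ref{sec:examples} works out two examples, and Section \ref{sec:conc} concludes. The lemmas are proved in the appendices.

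\section{Problem Formulation and Prior Art}\label{sec:prior}

\subsection{The Lifted Problem}

Throughout, $N\ge2$ and $\brho_t\neq0$. Let $\mathbb{H}$ be the real space of $N\times N$ Hermitian matrices with the Frobenius inner product. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. We regard $\C^M$ as a real Euclidean space with $\langle\bnu,\bnu'\rangle=\mathrm{Re}(\bnu^H\bnu')$.

\begin{definition}[Lifted Forward Model]
The map $\F:\mathbb{H}\to\C^M$ and its adjoint are
\[
\F(\X)^m=(\Lv_i^m)^H\X\Lv_j^m,\qquad
\F^*(\bnu)=\frac12\sum_{m=1}^M\Big(\nu^m\Lv_i^m(\Lv_j^m)^H+\overline{\nu^m}\,\Lv_j^m(\Lv_i^m)^H\Big).
\]
\end{definition}

With $\X_t=\brho_t\brho_t^H$ and $\dv=\F(\X_t)$, \emph{PhaseLift} is the program
\begin{equation}\label{eq:PL}
\text{minimize: }\tr\X\quad\text{s.t.}\quad\F(\X)=\dv,\ \ \X\succeq0.
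\end{equation}
Errors in the signal domain are measured by $\dist(\brho,\brho_t)=\min_\phi\|\brho-e^{\mathrm{i}\phi}\brho_t\|$. They are controlled by errors in the lifted domain, since
\begin{equation}\label{eq:dist}
2\|\brho\brho^H-\X_t\|_F^2\ \ge\ (\|\brho\|^2+\|\brho_t\|^2)^2-4|\brho^H\brho_t|^2\ \ge\ \|\brho_t\|^2\dist^2(\brho,\brho_t).
\end{equation}

\subsection{Uzawa's Method and Low Rank Solvers}

Let $\mathcal{X}_s$ be the set of PSD matrices of rank at most $s$. If $\B\in\mathbb{H}$ has eigenpairs $(\lambda_l,\vv_l)$, then
\[
\Pc_s(\B)=\sum_{l\le s}\max(\lambda_l,0)\,\vv_l\vv_l^H
\]
is a point of $\mathcal{X}_s$ nearest to $\B$ in Frobenius norm. Ties between eigenvalues may be broken arbitrarily in all our results. Uzawa's method with rank $s$, trace penalty $\tau\ge0$ and step $\mu>0$ is
\begin{equation}\label{eq:uzawa}
\X_k=\Pc_s\big(\F^*(\bnu_k)-\tau\I\big),\qquad \bnu_{k+1}=\bnu_k+\mu\big(\dv-\F(\X_k)\big).
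\end{equation}
The three variants tested in \cite{YY} are $s=N$ with $\tau>0$, $s=N$ with $\tau=0$, and $s=1$ with $\tau=0$.

For $s=N$, \eqref{eq:uzawa} is the PSD form of singular value thresholding, whose convergence proof uses convexity \cite{SVT}. For non-convex objectives, the closest work is that of Andersson, Carlsson and Olsson \cite{ACO}. They use the fact that dual ascent for an objective is also dual ascent for its convex envelope. They obtain subsequential results with vanishing steps, and full convergence for a convexified, regularized variant. Dual ascent with a sparsity constraint is studied in \cite{DIHT}.

Several methods solve programs such as \eqref{eq:PL} with little storage. Friedlander and Mac\^edo \cite{FM} minimize a largest eigenvalue in a gauge dual, and recover the signal by a separate step. Conditional gradient and spectral bundle methods keep a sketch of an aggregated matrix \cite{Yurtsever,DG}. The method of \cite{Ding} assumes that the dual solution is unique, which fails in our setting. Garber and Kaplan \cite{GK} prove that rank-truncated projections can be used in the extragradient method, provided that it starts so close to a solution that the truncation changes nothing. For factorized least squares, McRae \cite{McRae} derives a benign landscape from PhaseLift certificates when the factor has sufficiently many columns.

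In the iteration studied here, the rank is exactly that of the unknown, the step is constant, and the start is arbitrary. The truncation may be active at every step, including at the limit. We know of no earlier global convergence theorem for it.

\section{The Rank-1 Uzawa Framework}\label{sec:alg}

\subsection{The Iterations and Their Interpretation in the Lifted Domain}

We call \eqref{eq:uzawa} with $s=1$ and $\tau=0$ the \emph{rank-1 Uzawa method}. If $(\lambda_1,\vv_1)$ is the leading eigenpair of $\F^*(\bnu_k)$, it reads
\begin{equation}\label{eq:rank1}
\brho_k=\sqrt{\max(\lambda_1,0)}\;\vv_1,\qquad
\nu_{k+1}^m=\nu_k^m+\mu\big(d^m-(\Lv_i^m)^H\brho_k\brho_k^H\Lv_j^m\big).
\end{equation}
For $\bnu_0=0$ and $\mu=1/M$, the vector $\brho_1$ is the spectral initialization of GWF. Each later step applies the same spectral method to the accumulated residuals.

To see why PhaseLift is relevant, consider the concave function
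\[
\bnu\mapsto\langle\bnu,\dv\rangle-\tfrac12\max\big(\lambda_1(\F^*(\bnu)),0\big)^2 .
\]
Under the constraint $\F(\X)=\dv$, it is the Lagrange dual both of minimizing $\frac12\|\X\|_F^2$ over $\mathcal{X}_1$ and of minimizing $\frac12(\tr\X)^2$ over the PSD cone; compare \cite{ACO,FM}. The update \eqref{eq:rank1} is a supergradient step for this function. This observation alone does not give convergence. The function is not smooth, and the usual theory for constant steps yields only approximate optimality of averaged iterates.

\subsection{Algorithm Summary and Computational Complexity}

The following \emph{self-tuned} form of the method needs no knowledge of the model constants.
\begin{itemize}
\item \textbf{Input:} The data, the sampling vectors, and any $\mu_0>0$.
\item \textbf{Stage $n=0,1,2,\dots$:} Run \eqref{eq:rank1} from $\bnu_0=0$ with $\mu=2^{-n}\mu_0$.
\item \textbf{Restart:} Move to stage $n+1$ as soon as the sum of $\|\dv-\F(\X_k)\|^2$ over the current stage exceeds $4^n\|\dv\|^2$.
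\end{itemize}
The matrix $\F^*(\bnu_k)$ need not be formed. Its product with a vector takes $\mathcal{O}(MN)$ operations, as does a GWF gradient, and the working storage is $\mathcal{O}(M+N)$. Each step requires one leading eigenpair, which our analysis treats as exact.

\section{Theory of Exact Interferometric Inversion via Uzawa's Method}\label{sec:theory}

\subsection{The Stability Condition}

We state our only assumption for a PSD matrix $\X_t$ of any rank $r$ with $1\le r<N$. In the model \eqref{eq:model}, $r=1$.

\begin{condition}[Stability of PhaseLift]\label{con:stab}
There is a $K<\infty$ such that
\[
\|\X-\X_t\|_*\le K\|\F(\X)-\dv\|\qquad\text{for all }\X\succeq0\text{ with }\tr\X\le\tr\X_t .
\]
\end{condition}

This is the usual inequality behind error bounds for PhaseLift that are linear in the noise. Let $\Lambda$ be any number with $\|\F(\Hm)\|\le\Lambda\|\Hm\|_F$ for all $\Hm\in\mathbb{H}$ of rank at most $2r+1$, and put
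\[
\kappa=K\Lambda .
\]
Taking $\X=0$ shows that $\dv\ne0$ and $\kappa\ge1$. We impose no upper bound on $\kappa$.

\subsection{Necessary and Sufficient Conditions for Exact Recovery}

\begin{theorem}[Global Convergence]\label{thm:1}
Let $\X_t=\brho_t\brho_t^H$ satisfy Condition \ref{con:stab}, and let $0<\mu\le1/(2\kappa\Lambda^2)$. For every $\bnu_0\in\C^M$, the rank-1 Uzawa iterates satisfy
\begin{equation}\label{eq:sum}
\sum_{k\ge0}\|\brho_k\brho_k^H-\X_t\|_F^2\le\frac{2\kappa}{\mu}\big(\|\bnu_0\|+K\|\brho_t\|^2\big)^2 .
\end{equation}
Moreover, there are $C<\infty$ and $q<1$, depending on the run, such that $\dist(\brho_k,\brho_t)\le Cq^k$ for all $k$.
\end{theorem}
\begin{proof}
See Section \ref{sec:pf1}.
\end{proof}

\begin{theorem}[Equivalence with PhaseLift]\label{thm:2}
Fix $M$, $N$ and $\X_t=\brho_t\brho_t^H$, and consider the following statements.
\begin{enumerate}
\item[(a)] Condition \ref{con:stab} holds.
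\item[(b)] The self-tuned rank-1 method converges geometrically to $\X_t$.
\item[(c)] For some $s$, $\tau$, $\mu$ and $\bnu_0$, a run of \eqref{eq:uzawa} converges to $\X_t$.
\item[(d)] $\X_t$ is a solution of \eqref{eq:PL}.
\item[(e)] $\X_t$ is the unique solution of \eqref{eq:PL}.
\end{enumerate}
For all sampling vectors, (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d) and (a)$\Rightarrow$(e)$\Rightarrow$(d). For Lebesgue almost every $(\Lv_i^m,\Lv_j^m)_{m\le M}\in\C^{2MN}$, the five statements are equivalent. The same holds in phase retrieval, for almost every $(\Lv^m)_{m\le M}\in\C^{MN}$ with $\Lv_i^m=\Lv_j^m=\Lv^m$.
\end{theorem}
\begin{proof}
See Section \ref{sec:pf2}.
\end{proof}

\begin{remark}
We note the following consequences and limits of these theorems.
\begin{enumerate}
\item If the sampling vectors have a joint density, the self-tuned method and PhaseLift have the same probability of success. In particular, they have the same phase transitions.
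\item For almost every model, the rank-1 variant succeeds whenever either of the two convex variants in \cite{YY} does.
\item With $\bnu_0=0$ and $\mu=1/(2\kappa\Lambda^2)$, \eqref{eq:dist} and \eqref{eq:sum} show that at most $8\kappa^4/\epsilon^2$ iterates have relative error above $\epsilon$. In contrast, $C$ and $q$ cannot in general be uniform over bounded sets of starting points; see Section \ref{sec:ex1}.
\item Only the implication (d)$\Rightarrow$(a) uses the form of the measurements. The others, and Theorem \ref{thm:1}, hold for every linear map $\F$, including deterministic multistatic models.
\end{enumerate}
\end{remark}

\subsection{Higher Rank, Explicit Rates and Noise}

Mutually incoherent sources lead to an unknown $\X_t$ of rank $r>1$. The next theorem covers this case. It also shows that a trace penalty and one spare eigenvector make the rate explicit.

\begin{theorem}[Rank-$r$ Recovery]\label{thm:3}
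Let $\X_t$ have rank $r$ and satisfy Condition \ref{con:stab}. Let $\tau\ge2\kappa^2\|\X_t\|_F$ and $\mu=1/(2\Lambda^2)$.
\begin{enumerate}
\item[(i)] For $s=r$ and every $\bnu_0$, the iterates \eqref{eq:uzawa} converge geometrically to $\X_t$.
\item[(ii)] Let $s=r+1$ and $\bnu_0=0$, and run \eqref{eq:uzawa} on the noisy data $\dv+\n$. Put $\theta=\tau/\lambda_r(\X_t)$ and $\omega=\frac12(120\kappa^4\theta)^{-2}$. Then, for all $k$ with $k\mu\|\n\|\le K\tau$,
\[
\|\X_k-\X_t\|_F\le3\kappa\tau(1-\omega)^k+\frac{\|\n\|}{\Lambda\omega}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:pf3}.
\end{proof}

\subsection{Random Measurement Models}

\begin{corollary}[Cross-Correlated Gaussian Measurements]\label{cor:gauss}
Let all $\Lv_i^m,\Lv_j^m$ be independent with law $\mathcal{N}(0,\I/2)+\mathrm{i}\mathcal{N}(0,\I/2)$. There are absolute constants $C,c>0$ such that, if $M\ge CN$, then with probability at least $1-e^{-cM}$ Condition \ref{con:stab} holds with $K=C/\sqrt M$ for all $\brho_t\ne0$. On this event, the self-tuned rank-1 method converges geometrically for every signal.
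\end{corollary}
\begin{proof}
See Appendix \ref{app:gauss}.
\end{proof}

\begin{remark}
The stability estimate in Corollary \ref{cor:gauss} is of a known type \cite{ROP,Tropp}; the new part is its consequence for \eqref{eq:rank1}. The guarantee stated for GWF in \cite{YY} uses $\mathcal{O}(N\log N)$ measurements.

Other models are handled in the same way. For a fixed signal and $\mathcal{O}(\log N)$ random coded diffraction patterns, \cite[Theorem 2]{CDP} shows that, with high probability, $\|\X-\X_t\|_F\le C\log^2(2N)\|\F(\X)-\dv\|/\sqrt M$ for all $\X\succeq0$. This implies Condition \ref{con:stab}. Theorem \ref{thm:1} then gives convergence from every start at rank one, whereas the initialization-free non-convex guarantee in \cite{CDP} uses rank of order $\log^5N$.
\end{remark}

\section{Proofs of Theorems \ref{thm:1}, \ref{thm:2} and \ref{thm:3}}\label{sec:proofs}

We state the lemmas for general $r$ and deduce the theorems from them. Let $\Pi$ be the orthogonal projector onto $\ker\X_t$, and let $\sigma=\lambda_r(\X_t)$. Put
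\[
\Hm_\perp=\Pi\Hm\Pi,\qquad T=\{\Hm\in\mathbb{H}:\Hm_\perp=0\},\qquad
\D=\{\Hm\in\mathbb{H}:\Hm_\perp\succeq0,\ \tr\Hm\le0\}.
\]
The orthogonal projection onto $T$ is $\Pc_T\Hm=\Hm-\Hm_\perp$. Let $\D^\circ$ consist of the $\Hm$ with $\tr\Hm<0$ that are positive definite on $\ker\X_t$.

\subsection{Proof of Theorem \ref{thm:1}}\label{sec:pf1}

The first two lemmas turn stability into a dual certificate by standard convex duality.

\begin{lemma}\label{lem:cone}
The set $\D^\circ$ is dense in $\D$, and each $\Hm\in\D^\circ$ satisfies $\X_t+\epsilon\Hm\succeq0$ for small $\epsilon>0$. Condition \ref{con:stab} is equivalent to $\|\Hm\|_*\le K\|\F(\Hm)\|$ on $\D$. It holds for some $K$ if and only if $\D\cap\ker\F=\{0\}$.
\end{lemma}

\begin{lemma}\label{lem:cert}
Under Condition \ref{con:stab}, $\F$ is injective on $T$, and the following hold.
\begin{enumerate}
\item[(i)] For each $\G\in T$ there is a $\vv_\G\in\C^M$ with $\Pc_T\F^*(\vv_\G)=\G$, $\|\vv_\G\|\le K\|\G\|_F$ and $\|\F^*(\vv_\G)\|\le\kappa\|\G\|_F$.
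\item[(ii)] There is a $\w\in\C^M$ with $\|\w\|\le K$ and $\F^*(\w)=\I-\Z$, where $\Z=\Z_\perp\succeq\Pi/\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proofs]
See Appendices \ref{app:cone} and \ref{app:cert}.
\end{proof}

\begin{definition}[Margin]
A multiplier $\bar\bnu$ has \emph{margin} $\gamma\in(0,1]$ if
\[
\F^*(\bar\bnu)-\tau\I=\X_t+\W,\qquad\W=\W_\perp\preceq(1-\gamma)\sigma\Pi .
\]
\end{definition}

For the convex iteration, a fixed point requires $\W\preceq0$. Truncation to rank $r$ also allows $\W$ to have positive eigenvalues below $\sigma$. The next lemma extends the descent inequality used in \cite{SVT} to the truncated projection.

\begin{lemma}\label{lem:descent}
Let $\bar\bnu$ have margin $\gamma$. Suppose that $s=r$, or that $s>r$ and $\gamma=1$. For any $\bnu$, let $\X=\Pc_s(\F^*(\bnu)-\tau\I)$ and $\bnu^+=\bnu+\mu(\dv-\F(\X))$. Then
\begin{equation}\label{eq:descent}
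\|\bnu^+-\bar\bnu\|^2\le\|\bnu-\bar\bnu\|^2-\mu\gamma\|\X-\X_t\|_F^2+\mu^2\|\F(\X)-\dv\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:descent}.
\end{proof}

\begin{lemma}\label{lem:geo}
Let $s=r$, let $\tau\ge0$ and $\mu>0$ be arbitrary, and let $\F$ be injective on $T$. Suppose that a run of \eqref{eq:uzawa} has bounded multipliers and $\sum_k\|\X_k-\X_t\|_F^2<\infty$. Then $\X_k\to\X_t$ geometrically.
\end{lemma}
\begin{proof}
See Appendix \ref{app:geo}.
\end{proof}

Now let $r=s=1$ and $\tau=0$, so that $\sigma=\|\brho_t\|^2$. With $\w$ from Lemma \ref{lem:cert}, set $\bar\bnu=\sigma\w$. Then
\[
\F^*(\bar\bnu)=\X_t+\sigma(\Pi-\Z),\qquad\|\bar\bnu\|\le K\|\brho_t\|^2,
\]
so $\bar\bnu$ has margin $1/\kappa$. Since $\mu\Lambda^2\le1/(2\kappa)$, Lemma \ref{lem:descent} gives
\[
\|\bnu_{k+1}-\bar\bnu\|^2\le\|\bnu_k-\bar\bnu\|^2-\frac{\mu}{2\kappa}\|\X_k-\X_t\|_F^2 .
\]
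Hence the multipliers are bounded, and summation yields \eqref{eq:sum}. Lemma \ref{lem:geo} and \eqref{eq:dist} give the geometric rate. \qed

\subsection{Proof of Theorem \ref{thm:2}}\label{sec:pf2}

The implications (a)$\Rightarrow$(e)$\Rightarrow$(d) are immediate.

\emph{(a)$\Rightarrow$(b).} For large $n$, Theorem \ref{thm:1} applies to stage $n$ and bounds its sum of squared residuals by $\mathcal{O}(2^n)$. This is eventually below $4^n\|\dv\|^2$, so some stage is never abandoned. The residuals of that stage are square summable, whatever its step size is. Summing \eqref{eq:descent} with $\bar\bnu=\sigma\w$ shows that its multipliers are bounded and its errors are square summable. Lemma \ref{lem:geo} applies.

\emph{(b)$\Rightarrow$(c).} Each restart produces the iterate $0\ne\X_t$. A convergent run therefore has a last stage, which is a run of \eqref{eq:uzawa}.

\emph{(c)$\Rightarrow$(d).} Suppose that $\X'$ is feasible for \eqref{eq:PL} with $\sigma':=\tr\X'<\sigma$. Put $\B_k=\F^*(\bnu_k)-\tau\I$. Then $\langle\B_k,\X_k\rangle=\|\X_k\|_F^2$ and $\B_k\preceq\|\X_k\|\I$, so
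\[
\langle\bnu_k,\F(\X_k)-\dv\rangle=\langle\B_k+\tau\I,\X_k-\X'\rangle
\ge\|\X_k\|_F^2-\sigma'\|\X_k\|+\tau(\tr\X_k-\sigma').
\]
The right-hand side tends to $(\sigma+\tau)(\sigma-\sigma')>0$, while $\F(\X_k)-\dv\to0$. By \eqref{eq:uzawa}, $\|\bnu_k\|^2$ eventually drops by a fixed positive amount at every step, which is impossible.

\emph{(d)$\Rightarrow$(a) almost everywhere.} Let $\mathcal{S}$ be the set of sampling vectors for which (d) holds. We use the following lemma.

\begin{lemma}\label{lem:generic}
Condition \ref{con:stab} holds at every interior point of $\mathcal{S}\subset\C^{2MN}$. In phase retrieval, it holds at every interior point of $\mathcal{S}\subset\C^{MN}$ at which $\dv\ne0$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:generic}.
\end{proof}

The set $\mathcal{S}$ is defined by a first-order formula in polynomial inequalities, so it is semi-algebraic by the Tarski--Seidenberg theorem. Hence $\mathcal{S}\setminus\mathrm{int}\,\mathcal{S}$ is semi-algebraic with empty interior, and such sets have measure zero \cite{BCR}. The set where $\dv=0$ also has measure zero. \qed

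\subsection{Proof of Theorem \ref{thm:3}}\label{sec:pf3}

Let $\bnu^\circ=\tau\w+\vv_{\X_t}$. By Lemma \ref{lem:cert} and the inequality $\kappa\|\X_t\|_F\le\tau/(2\kappa)$,
\begin{equation}\label{eq:slater}
\F^*(\bnu^\circ)-\tau\I=\X_t+\W^\circ,\qquad\W^\circ=\W^\circ_\perp\preceq-\frac{\tau}{2\kappa}\Pi,\qquad\|\bnu^\circ\|\le\tfrac32K\tau .
\end{equation}
Thus $\bnu^\circ$ lies in the closed convex set $\mathcal{M}$ of multipliers with margin $1$. For $s\in\{r,r+1\}$, Lemma \ref{lem:descent} gives
\begin{equation}\label{eq:descent2}
\|\bnu^+-\bar\bnu\|^2\le\|\bnu-\bar\bnu\|^2-\frac{\|\X-\X_t\|_F^2}{4\Lambda^2}\qquad\text{for all }\bar\bnu\in\mathcal{M}.
\end{equation}
Part (i) follows by summation and Lemma \ref{lem:geo}. For part (ii) we bound the distance to $\mathcal{M}$, a strategy used for sparse vectors in \cite{LY}.

\begin{lemma}\label{lem:eb}
If $\|\bnu-\bnu^\circ\|\le\frac52K\tau$ and $\X=\Pc_{r+1}(\F^*(\bnu)-\tau\I)$, then the distance from $\bnu$ to $\mathcal{M}$ is at most $60K\kappa^3\theta\|\X-\X_t\|_F$.
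\end{lemma}
\begin{proof}
See Appendix \ref{app:eb}.
\end{proof}

The noisy update is $\bnu_{k+1}=\bnu_k^++\mu\n$. By \eqref{eq:slater} and \eqref{eq:descent2}, $\|\bnu_k-\bnu^\circ\|\le\frac32K\tau+k\mu\|\n\|$, so Lemma \ref{lem:eb} applies in the stated range of $k$. Let $D_k$ be the distance from $\bnu_k$ to $\mathcal{M}$, and apply \eqref{eq:descent2} with the nearest point $\bar\bnu$. We obtain
\[
\|\X_k-\X_t\|_F\le2\Lambda D_k,\qquad D_{k+1}\le\sqrt{1-2\omega}\,D_k+\mu\|\n\| .
\]
Since $\sqrt{1-2\omega}\le1-\omega$, it follows that $D_k\le\frac32K\tau(1-\omega)^k+\mu\|\n\|/\omega$. This proves (ii). \qed

\section{Analytical Examples}\label{sec:examples}

In both examples $N=2$ and $\brho_t=\e_1$.

\subsection{Unstable Fixed Points}\label{sec:ex1}

Take the sampling pairs $(\e_1,\e_1)$, $(\e_2,\e_2)$ and $(\sqrt2\e_1,\e_2)$. Then $\F$ is an isometry, and $\Y_k=\F^*(\bnu_k)$ obeys $\Y_{k+1}=\Y_k+\mu(\X_t-\Pc_1(\Y_k))$. Every matrix $\diag(1,1-g)$ with $g>0$ is a fixed point. Near it, $\Pc_1(\Y)=\lambda_1(\Y-\lambda_2\I)/(\lambda_1-\lambda_2)$, so each step multiplies the off-diagonal entry of $\Y_k$ by
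\[
1-\frac{\mu\lambda_1}{\lambda_1-\lambda_2}.
\]
At the fixed point this factor is $1-\mu/g$. However small $\mu$ is, the fixed points with $g<\mu/2$ are unstable, and the one with $g=\mu/2$ is neutral.

No bound $\|\X_k-\X_t\|_F\le Cq^k$ with $q<1$ can hold uniformly near the neutral point. Such a bound, together with the continuity of any finite number of steps, would keep nearby runs arbitrarily close to that point forever. There the factor exceeds $(1+q)/2$ in modulus, which contradicts the bound for any start that is not diagonal.

\subsection{Comparison to GWF}

Add the four measurements with $\Lv_i=\Lv_j=(1,2\mathrm{i}^l)^T$, $l=0,1,2,3$. Then
\[
\|\F(\Hm)\|^2=H_{11}^2+H_{22}^2+34|H_{12}|^2+4(H_{11}+4H_{22})^2,\qquad\F^*(\dv)=\diag(5,16).
\]
The spectral initialization is a multiple of $\e_2$. Since $\F^*\F$ preserves diagonal matrices, all GWF iterates are multiples of $\e_2$, and hence orthogonal to the signal. This line contains a spurious local minimizer of the least squares loss. Indeed, at $(|\rho^1|^2,|\rho^2|^2)=(0,16/65)$ the loss is minimal in the second variable and has derivative $406/65>0$ in the first.

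On the other hand, $\F$ is injective, so Condition \ref{con:stab} holds. The rank-1 Uzawa method begins in the same wrong direction, and converges to $\brho_t$ by Theorem \ref{thm:1}. We do not claim that it is always preferable. Its steps are more expensive than those of GWF, and GWF may succeed on instances where PhaseLift fails.

\section{Conclusion}\label{sec:conc}

We have shown that the spectral method, applied repeatedly to accumulated residuals, is a globally convergent solver for interferometric inversion. It converges geometrically whenever PhaseLift is stable, and for almost every model it succeeds exactly when PhaseLift does. The proof combines the monotonicity of the rank-1 projection relative to a dual certificate with an energy argument at neutral fixed points. We have not optimized the powers of $\kappa$, and we have not analyzed inexact eigenvector computations.

\begin{thebibliography}{99}
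\bibitem{YY} B. Yonel and B. Yazici, ``A generalization of Wirtinger flow for exact interferometric inversion,'' arXiv:1901.03940, 2019.
\bibitem{Mason} E. Mason, I.-Y. Son, and B. Yazici, ``Passive synthetic aperture radar imaging using low-rank matrix recovery methods,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 9, 2015.
\bibitem{DJ} L. Demanet and V. Jugnon, ``Convex recovery from interferometric measurements,'' \emph{IEEE Trans. Comput. Imaging}, vol. 3, 2017.
\bibitem{CSV} E. J. Cand\`es, T. Strohmer, and V. Voroninski, ``PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming,'' \emph{Comm. Pure Appl. Math.}, vol. 66, 2013.
\bibitem{CL} E. J. Cand\`es and X. Li, ``Solving quadratic equations via PhaseLift when there are about as many equations as unknowns,'' \emph{Found. Comput. Math.}, vol. 14, 2014.
\bibitem{WF} E. J. Cand\`es, X. Li, and M. Soltanolkotabi, ``Phase retrieval via Wirtinger flow: Theory and algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
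\bibitem{YY2} B. Yonel and B. Yazici, ``A deterministic theory for exact non-convex phase retrieval,'' arXiv:2001.02855, 2020.
\bibitem{SVT} J.-F. Cai, E. J. Cand\`es, and Z. Shen, ``A singular value thresholding algorithm for matrix completion,'' \emph{SIAM J. Optim.}, vol. 20, 2010.
\bibitem{ACO} F. Andersson, M. Carlsson, and C. Olsson, ``Convergence of dual ascent in non-convex/non-differentiable optimization,'' arXiv:1609.06576, 2016.
\bibitem{DIHT} B. Liu, X.-T. Yuan, L. Wang, Q. Liu, and D. N. Metaxas, ``Dual iterative hard thresholding: From non-convex sparse minimization to non-smooth concave maximization,'' in \emph{Proc. ICML}, 2017.
\bibitem{FM} M. P. Friedlander and I. Mac\^edo, ``Low-rank spectral optimization via gauge duality,'' arXiv:1508.00315, 2015.
\bibitem{Yurtsever} A. Yurtsever, J. A. Tropp, O. Fercoq, M. Udell, and V. Cevher, ``Scalable semidefinite programming,'' arXiv:1912.02949, 2019.
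\bibitem{DG} L. Ding and B. Grimmer, ``Revisiting spectral bundle methods: Primal-dual (sub)linear convergence rates,'' \emph{SIAM J. Optim.}, vol. 33, 2023.
\bibitem{Ding} L. Ding, A. Yurtsever, V. Cevher, J. A. Tropp, and M. Udell, ``An optimal-storage approach to semidefinite programming using approximate complementarity,'' arXiv:1902.03373, 2019.
\bibitem{GK} D. Garber and A. Kaplan, ``Low-rank extragradient methods for scalable semidefinite optimization,'' arXiv:2402.09081, 2024.
\bibitem{McRae} A. D. McRae, ``Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization,'' arXiv:2505.02636, 2025.
\bibitem{ROP} T. T. Cai and A. Zhang, ``ROP: Matrix recovery via rank-one projections,'' \emph{Ann. Statist.}, vol. 43, 2015.
\bibitem{Tropp} J. A. Tropp, ``Convex recovery of a structured signal from independent random linear measurements,'' in \emph{Sampling Theory, a Renaissance}. Birkh\"auser, 2015.
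\bibitem{CDP} J.-F. Cai, Z. Jin, T. Wu, and R. Xia, ``Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns,'' arXiv:2609.30825, 2026.
\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{LY} M.-J. Lai and W. Yin, ``Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm,'' \emph{SIAM J. Imaging Sci.}, vol. 6, 2013.
\bibitem{MZ} F. Merle and H. Zaag, ``Optimal estimates for blowup rate and behavior for nonlinear heat equations,'' \emph{Comm. Pure Appl. Math.}, vol. 51, 1998.
\bibitem{DNL} A. Damian, E. Nichani, and J. D. Lee, ``Self-stabilization: The implicit bias of gradient descent at the edge of stability,'' arXiv:2209.15594, 2022.
\bibitem{Mac} L. E. MacDonald, H. Min, L. Palma, S. Tarmoun, Z. Xu, and R. Vidal, ``Convergence rates for gradient descent on the edge of stability in overparametrised least squares,'' arXiv:2510.17506, 2025.
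\end{thebibliography}

\appendix

\section{Lemmas for Theorem \ref{thm:1}}

\subsection{Proof of Lemma \ref{lem:cone}}\label{app:cone}

Adding any positive multiple of $\Pi-N\X_t/\tr\X_t$ to an element of $\D$ gives an element of $\D^\circ$, which proves density. Let $\Hm\in\D^\circ$ and let $\epsilon>0$ be small. The block of $\X_t+\epsilon\Hm$ on the range of $\X_t$ is positive definite, and so is its Schur complement $\epsilon\Hm_\perp+\mathcal{O}(\epsilon^2)$. Hence $\X_t+\epsilon\Hm\succeq0$.

Condition \ref{con:stab} therefore gives $\|\Hm\|_*\le K\|\F(\Hm)\|$ on $\D^\circ$, and on $\D$ by continuity. Conversely, every difference $\X-\X_t$ in Condition \ref{con:stab} lies in $\D$. The last assertion follows from the compactness of the unit sphere of $\D$. \qed

\subsection{Proof of Lemma \ref{lem:cert}}\label{app:cert}

If $\Hm\in T$, then $\Hm$ or $-\Hm$ lies in $\D$. So the restriction $J$ of $\F$ to $T$ has smallest singular value at least $1/K$. Its adjoint is $\Pc_T\F^*$, and we take $\vv_\G=J(J^*J)^{-1}\G$. Testing against unit rank-1 matrices shows that
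\begin{equation}\label{eq:adj}
\|\F^*(\bnu)\|\le\Lambda\|\bnu\|\qquad\text{for all }\bnu,
\end{equation}
which completes (i).

For (ii), we claim that
\begin{equation}\label{eq:claim}
\langle\Pi/\kappa-\I,\Hm\rangle\le K\|\F(\Hm)\|\qquad\text{whenever }\Hm_\perp\succeq0 .
\end{equation}
If $\tr\Hm\le0$, this follows from $\|\Pi/\kappa-\I\|\le1$ and Lemma \ref{lem:cone}. Otherwise, $\Hm'=\Hm-(\tr\Hm/\tr\X_t)\X_t$ lies in $\D$. Since $K\|\dv\|\le\kappa\tr\X_t$,
\[
\langle\Pi,\Hm\rangle=\langle\Pi,\Hm'\rangle\le\|\Hm'\|_*\le K\|\F(\Hm)\|+\kappa\tr\Hm .
\]
Dividing by $\kappa\ge1$ proves \eqref{eq:claim}.

The set $\{\F^*(\w)+\Z':\|\w\|\le K,\ \Z'=\Z'_\perp\succeq0\}$ is closed and convex. If it did not contain $\I-\Pi/\kappa$, separation would give an $\Hm$ with $\Hm_\perp\succeq0$ and $\langle\I-\Pi/\kappa,\Hm\rangle<-K\|\F(\Hm)\|$. This contradicts \eqref{eq:claim}. Hence $\I-\Pi/\kappa=\F^*(\w)+\Z'$, and we take $\Z=\Z'+\Pi/\kappa$. \qed

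\subsection{Proof of Lemma \ref{lem:descent}}\label{app:descent}

Put $\B=\F^*(\bnu)-\tau\I$ and $\Hm=\X-\X_t$. Since $\X_t\in\mathcal{X}_s$, we have $\|\B-\X\|_F\le\|\B-\X_t\|_F$. Equivalently,
\[
2\langle\B-\X_t,\Hm\rangle\ge\|\Hm\|_F^2 .
\]
Since $\X\succeq0$, we also have $\langle\W,\Hm\rangle=\langle\W,\X\rangle\le(1-\gamma)\sigma\langle\Pi,\Hm\rangle$.

If $s=r$, then $\X_t$ is a point of $\mathcal{X}_s$ nearest to $\X_t+\sigma\Pi$. Hence $\|\sigma\Pi\|_F\le\|\sigma\Pi-\Hm\|_F$, that is, $2\sigma\langle\Pi,\Hm\rangle\le\|\Hm\|_F^2$. In this case, and trivially when $\gamma=1$, we obtain $2\langle\W,\Hm\rangle\le(1-\gamma)\|\Hm\|_F^2$. Therefore
\[
2\langle\bnu-\bar\bnu,\F(\Hm)\rangle=2\langle\B-\X_t-\W,\Hm\rangle\ge\gamma\|\Hm\|_F^2 .
\]
Expanding $\|\bnu-\bar\bnu-\mu\F(\Hm)\|^2$ gives \eqref{eq:descent}. \qed

\subsection{Proof of Lemma \ref{lem:geo}}\label{app:geo}

Step 2 below is a discrete form of the mode comparison of Merle and Zaag \cite{MZ}. The mechanism in Step 4 is related to self-stabilization at the edge of stability of gradient descent \cite{DNL}. In that setting, neutral fixed points can attract at a slow rate \cite{Mac}, and square summability is what excludes this here.

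In this proof $k$ is large, $|\cdot|$ is the Euclidean norm, and implied constants may depend on the run but not on $k$.

\emph{Step 1: Local coordinates.} For small $\Hm\in T$, write $\X_t+\Hm$ in blocks over the range and the kernel of $\X_t$. It has exactly one completion in $\mathcal{X}_r$:
\[
\X_t+\Hm=\begin{pmatrix}\mathbf{A}_1&\mathbf{A}_2^H\\ \mathbf{A}_2&0\end{pmatrix}
\ \longmapsto\
\begin{pmatrix}\mathbf{A}_1&\mathbf{A}_2^H\\ \mathbf{A}_2&\mathbf{A}_2\mathbf{A}_1^{-1}\mathbf{A}_2^H\end{pmatrix}.
\]
This smoothly parameterizes $\mathcal{X}_r$ near $\X_t$. As $\F$ is injective on $T$, we may use $y=\mu\F(\Hm)\in E:=\F(T)$ as the coordinate, and we call the completion $\X(y)$. Then
\[
\mu\F(\X(y)-\X_t)=y+\Gamma(y),
\]
where $\Gamma$ is smooth, $\Gamma(0)=0$ and $D\Gamma(0)=0$. Write $\X_k=\X(y_k)$. Then $|y_k|$ is comparable to $\|\X_k-\X_t\|_F$, so $\sum_k|y_k|^2<\infty$.

Let $\Psi_0(y)=\frac\mu2\|\X(y)+\tau\I\|_F^2$. Since $\X_k$ is a nearest point, $y_k$ minimizes $\Psi_0(y)-\langle\bnu_k,y+\Gamma(y)\rangle$. With $\Pc_E$ the orthogonal projection onto $E$, we get
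\[
\nabla\Psi_0(y_k)=\Pc_E\bnu_k+D\Gamma(y_k)^*\bnu_k,\qquad\bnu_{k+1}=\bnu_k-y_k-\Gamma(y_k).
\]
The multipliers are bounded, so the first equation gives $\Pc_E\bnu_k\to\nabla\Psi_0(0)$. By the second, the component of $\bnu_k$ orthogonal to $E$ has summable increments $\mathcal{O}(|y_k|^2)$. Hence $\bnu_k$ has a limit $\bnu_\infty$.

Write $u_k=\bnu_k-\bnu_\infty=a_k+b_k$ with $a_k\in E$ and $b_k\perp E$. Let $\Psi(y)=\Psi_0(y)-\langle\bnu_\infty,y+\Gamma(y)\rangle$. Then $\nabla\Psi(0)=0$, and
\begin{equation}\label{eq:sys}
a_k=\nabla\Psi(y_k)-D\Gamma(y_k)^*u_k,\qquad u_{k+1}=u_k-y_k-\Gamma(y_k).
\end{equation}
With the symmetric operator $A=\nabla^2\Psi(0)$ and $\epsilon_k=|y_k|+|u_k|\to0$, this yields
\begin{equation}\label{eq:lin}
a_k=Ay_k+\mathcal{O}(\epsilon_k|y_k|),\qquad a_{k+1}=(A-I)y_k+\mathcal{O}(\epsilon_k|y_k|).
\end{equation}

\emph{Step 2: Comparison of modes.} Split $E$ into stable, neutral and unstable subspaces, on which the eigenvalues of $A$ are respectively greater than, equal to, and less than $1/2$. Let $c_k$ be the neutral component of $a_k$. Let $S_k$ and $U_k$ be the norms of its stable and unstable components. For real $\lambda$, the sign of $|\lambda|-|\lambda-1|$ is that of $\lambda-1/2$. So by \eqref{eq:lin} there is a $\beta\in(0,1)$ with
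\begin{equation}\label{eq:modes}
S_{k+1}\le\beta S_k+R_k,\qquad U_k\le\beta U_{k+1}+R_k,\qquad|c_{k+1}+c_k|\le R_k,
\end{equation}
where $R_k=\mathcal{O}(\epsilon_k|y_k|)$. Put $m_k=S_k+|c_k|$ and $\beta'=(1+\beta)/2$. The operator $A$ is invertible on the stable and neutral subspaces, and $A-I$ is invertible on the unstable one. Hence \eqref{eq:lin} and \eqref{eq:modes} give
\[
|y_k|=\mathcal{O}(m_k+U_{k+1}),\qquad R_k=o(1)(m_k+U_{k+1}),\qquad m_{k+1}\le m_k+2R_k .
\]

Suppose that $U_k>m_k$ for some large $k$. Then \eqref{eq:modes} gives $U_k\le\beta'U_{k+1}$, and consequently $m_{k+1}\le(\beta'+o(1))U_{k+1}<U_{k+1}$. By induction $U_k$ grows without bound, although $a_k\to0$. Therefore $U_k\le m_k$ for all large $k$. It follows that $m_{k+1}\le2m_k$, and so $|y_k|=\mathcal{O}(m_k)$ and $R_k=o(1)m_k$.

If $|c_k|\le S_k$ for all large $k$, then $S_{k+1}\le\beta'S_k$ and $|y_k|=\mathcal{O}(S_k)$, which proves the lemma. Otherwise $|c_k|>S_k$ for arbitrarily large $k$. This inequality persists, because
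\[
S_{k+1}\le(\beta+o(1))|c_k|<(1-o(1))|c_k|\le|c_{k+1}| .
\]
We assume from now on that $|c_k|>S_k$ for all large $k$, and derive a contradiction.

\emph{Step 3: The neutral regime.} We now have $c_k\ne0$, $|a_k|+|y_k|=\mathcal{O}(|c_k|)$ and $|c_{k+1}|/|c_k|\to1$. Define
\[
\mathcal{E}_k=|c_k|^2+2|b_k|^2,\qquad\delta_k=|c_k|\sqrt{\mathcal{E}_k}.
\]
Then $\mathcal{E}_k\to0$, $\epsilon_k=\mathcal{O}(\sqrt{\mathcal{E}_k})$ and $|c_k|^2\le\delta_k$. The errors in \eqref{eq:lin} and \eqref{eq:modes} are therefore $\mathcal{O}(\delta_k)$. Since $|b_{k+1}-b_k|=\mathcal{O}(|c_k|^2)$, we also have $\delta_{k+1}/\delta_k\to1$.

The first inequality in \eqref{eq:modes} now gives $S_{k+1}/\delta_{k+1}\le\beta'S_k/\delta_k+\mathcal{O}(1)$, so $S_k=\mathcal{O}(\delta_k)$. The second gives $U_k\le\sum_{l\ge0}\beta^lR_{k+l}=\mathcal{O}(\delta_k)$. Together with $y_k=a_k-a_{k+1}+\mathcal{O}(\delta_k)$ and the third inequality, these estimates show that, up to errors $\mathcal{O}(\delta_k)$,
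\begin{equation}\label{eq:flip}
a_k=c_k=\tfrac12y_k,\qquad c_{k+1}-c_k=-y_k,\qquad y_{k+1}=-y_k .
\end{equation}
In particular $|c_k|\le|y_k|$ for large $k$, so $\sum_k|c_k|^2<\infty$.

\emph{Step 4: An almost conserved energy.} Let $Q$ and $p$ be the homogeneous quadratic Taylor terms of $\Gamma$ and $\nabla\Psi$ at $0$. Expanding \eqref{eq:sys} one order further, we get
\[
a_k+a_{k+1}=(2A-I)y_k+\xi_k+\mathcal{O}(|c_k|\delta_k),
\]
where
\[
\xi_k=2p(y_k)-\Pc_EQ(y_k)-2DQ(y_k)^*u_k=\mathcal{O}(\delta_k).
\]
Take the inner product with $c_{k+1}-c_k$, which lies in the kernel of $2A-I$. Using \eqref{eq:flip} and $DQ(y)y=2Q(y)$, we obtain
\begin{align*}
|c_{k+1}|^2-|c_k|^2&=-\langle y_k,\xi_k\rangle+\mathcal{O}(\delta_k^2)\\
&=\langle y_k,Q(y_k)-2p(y_k)\rangle+4\langle Q(y_k),a_k+b_k\rangle+\mathcal{O}(\delta_k^2)\\
&=\chi(y_k)+4\langle Q(y_k),b_k\rangle+\mathcal{O}(\delta_k^2).
\end{align*}
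Here $\chi(y)=\langle y,3Q(y)-2p(y)\rangle$ is a cubic form. The second equation in \eqref{eq:sys} gives
\[
|b_{k+1}|^2-|b_k|^2=-2\langle Q(y_k),b_k\rangle+\mathcal{O}(\delta_k^2).
\]
The terms containing $b_k$ cancel in the energy, so $\mathcal{E}_{k+1}-\mathcal{E}_k=\chi(y_k)+\mathcal{O}(\delta_k^2)$.

Since $\chi$ is odd, \eqref{eq:flip} gives $\chi(y_{k+1})=-\chi(y_k)+\mathcal{O}(\delta_k^2)$. The corrected energy $\mathcal{E}_k'=\mathcal{E}_k+\frac12\chi(y_k)$ thus satisfies
\[
\mathcal{E}'_k=(1+o(1))\mathcal{E}_k>0,\qquad
\mathcal{E}'_{k+1}=\mathcal{E}'_k+\mathcal{O}(\delta_k^2)=\big(1+\mathcal{O}(|c_k|^2)\big)\mathcal{E}'_k .
\]
As $\sum_k|c_k|^2<\infty$, the sequence $\mathcal{E}_k'$ has a positive limit. This contradicts $\mathcal{E}_k\to0$. \qed

\section{Lemmas for Theorems \ref{thm:2} and \ref{thm:3}}

\subsection{Proof of Lemma \ref{lem:generic}}\label{app:generic}

Suppose that Condition \ref{con:stab} fails. By Lemma \ref{lem:cone}, there is a nonzero $\Hm\in\D\cap\ker\F$, and there are $\Hm'\in\D^\circ$ arbitrarily close to it. We show that any neighborhood of the given sampling vectors contains a model $\F'$ with $\F'(\Hm')=0$ for such an $\Hm'$. For that model, $\X_t+\epsilon\Hm'$ is feasible and has smaller trace than $\X_t$. So the given point is not interior to $\mathcal{S}$. We treat each $m$ separately.

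For cross-correlations, $(\mathbf{x},\mathbf{z})\mapsto\mathbf{x}^T\Hm\mathbf{z}$ is a nonzero complex polynomial that vanishes at $(\overline{\Lv_i^m},\Lv_j^m)$. Restrict it to a complex line through this point on which it is not identically zero. By Rouch\'e's theorem, the corresponding polynomial for $\Hm'$ has a zero that tends to this point as $\Hm'\to\Hm$.

For phase retrieval, we first show that $\Hm$ is indefinite. It is not PSD, since it is nonzero and $\tr\Hm\le0$. If $\Hm\preceq0$, then $\Hm_\perp=0$, so $\Hm$ is a nonzero multiple of $\X_t$. This contradicts $\dv\ne0$.

Now the form $\mathbf{z}^H\Hm\mathbf{z}$ vanishes at $\Lv^m$ and takes both signs in every ball around $\Lv^m$. If $\Hm\Lv^m\ne0$, this holds because its gradient is nonzero. If $\Hm\Lv^m=0$, it holds because $\Hm$ is indefinite. For $\Hm'$ close enough to $\Hm$, the form of $\Hm'$ also takes both signs in the ball, and hence vanishes at some point of it. \qed

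\subsection{Proof of Lemma \ref{lem:eb}}\label{app:eb}

Put $\B=\F^*(\bnu)-\tau\I$, $\V=\B-\X$ and $\Delta=\|\X-\X_t\|_F$. We use $\kappa\ge1$ and $\theta\ge2$ throughout. By \eqref{eq:slater}, $\|\bnu\|\le4K\tau$, so \eqref{eq:adj} gives $\|\V\|\le\|\B\|\le5\kappa\tau$. The definition of $\Pc_{r+1}$ and Weyl's inequality give
\[
\V\X=0,\qquad\V\preceq\lambda_{r+1}(\X)\I\preceq\Delta\I .
\]
This is where the spare eigenvector is used. It follows that $\B_\perp=\X_\perp+\V_\perp\preceq2\Delta\Pi$.

With $\X_t^\dagger$ the pseudo-inverse, we have $\V(\I-\Pi)=\V(\X_t-\X)\X_t^\dagger$. Hence
\[
\|\Pc_T\V\|_F\le\sqrt2\,\|\V(\I-\Pi)\|_F\le5\sqrt2\,\kappa\theta\Delta,
\]
and $\G=\Pc_T(\B-\X_t)$ satisfies $\|\G\|_F\le8\kappa\theta\Delta$. Let $\bnu'=\bnu-\vv_\G$. By Lemma \ref{lem:cert},
\[
\F^*(\bnu')-\tau\I=\X_t+\W',\qquad\W'=\W'_\perp\preceq(2+8\kappa^2\theta)\Delta\Pi\preceq\alpha\Pi,
\]
where $\alpha=9\kappa^2\theta\Delta$. Put $\zeta=\alpha/(\alpha+\tau/(2\kappa))$, so that $\zeta\le18\kappa^3\theta\Delta/\tau$. By \eqref{eq:slater}, the multiplier $(1-\zeta)\bnu'+\zeta\bnu^\circ$ lies in $\mathcal{M}$. Its distance from $\bnu$ is at most
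\[
\|\vv_\G\|+\zeta\|\bnu-\bnu^\circ\|\le8K\kappa\theta\Delta+45K\kappa^3\theta\Delta\le60K\kappa^3\theta\Delta .
\]
This proves the lemma. \qed

\section{Proof of Corollary \ref{cor:gauss}}\label{app:gauss}

We use Mendelson's small ball inequality in the form of \cite[Proposition 5.1]{Tropp}. Let $\Phi_1,\dots,\Phi_M$ be i.i.d.\ symmetric random vectors in a Euclidean space, let $\mathcal{A}$ be a subset of that space, and let $\xi,t>0$. Then, with probability at least $1-e^{-t^2/2}$,
\[
\inf_{\Hm\in\mathcal{A}}\Big(\sum_m\langle\Phi_m,\Hm\rangle^2\Big)^{1/2}
\ge\xi\sqrt M\inf_{\Hm\in\mathcal{A}}\mathbb{P}\big(|\langle\Phi_1,\Hm\rangle|\ge2\xi\big)
-\frac{2}{\sqrt M}\,\mathbb{E}\sup_{\Hm\in\mathcal{A}}\sum_m\langle\Phi_m,\Hm\rangle-\xi t .
\]
For any $\brho_t$, a difference $\Hm=\X-\X_t$ in Condition \ref{con:stab} has non-positive trace and at most one negative eigenvalue. Hence $\|\Hm\|_*\le2\|\Hm\|_F$. We therefore take $\mathcal{A}=\{\Hm\in\mathbb{H}:\|\Hm\|_F=1,\ \|\Hm\|_*\le2\}$, and define $\Phi_m$ by $\langle\Phi_m,\Hm\rangle=\mathrm{Re}\,\F(\Hm)^m$.

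Given $\Lv_j^m$, this variable is centered Gaussian with variance $\|\Hm\Lv_j^m\|^2/2$. For $\Hm\in\mathcal{A}$, its second moment is thus $1/2$ and its fourth moment is at most $3/2$. The Paley--Zygmund inequality gives $\mathbb{P}(|\langle\Phi_1,\Hm\rangle|\ge1/2)\ge1/24$.

Let $\Lv_i$ and $\Lv_j$ be the $N\times M$ matrices of sampling vectors. The supremum above is at most $2\|\Lv_i\Lv_j^H\|$. Given $\Lv_j$, the matrix $\Lv_i\Lv_j^H$ is distributed as an $N\times N$ standard complex Gaussian matrix times $(\Lv_j\Lv_j^H)^{1/2}$. Its expected norm is therefore $\mathcal{O}(\sqrt{NM})$ for $M\ge N$.

With $\xi=1/4$ and $t=\sqrt M/48$, we obtain
\[
\inf_{\Hm\in\mathcal{A}}\|\F(\Hm)\|\ge\frac{\sqrt M}{192}-\mathcal{O}(\sqrt N)\ge\frac{\sqrt M}{200}
\]
once $M/N$ exceeds an absolute constant. So Condition \ref{con:stab} holds with $K=400/\sqrt M$ for all $\brho_t\neq0$. The implication (a)$\Rightarrow$(b) of Theorem \ref{thm:2} completes the proof. \qed

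\end{document}
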